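\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\V{\mathcal{V}}
\def\conv{\mathop{\rm conv}\nolimits}
\def\intr{\mathop{\rm int}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}
\def\qed{\hfill $\square$}

\begin{document}
\begin{frontmatter}

\title{Distributed Fault-Tolerant Control of First-Order Agents under a Sharp Condition on the Remaining Control Authority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies which faults a network of first-order followers can tolerate while tracking a leader. The faulty dynamics are unknown continuous maps that may be non-affine, non-monotone and bounded in the input, and faults may recur at a bounded rate. The leader's velocity ranges over an unknown compact convex set containing zero. The condition for tolerance is that every leader velocity minus every disturbance value lies in the interior of the convex hull of the velocities that a follower can still produce. Under this condition, one model-free controller achieves exponential consensus with bounded inputs on every fixed leader-rooted directed graph, provided that the leader is bounded or the maps do not depend on the state. If the condition holds only on a region, one design parameter must be small. For state-independent maps the condition is also necessary, even with full knowledge of the faults and of the future. For state-dependent maps, bounded inputs and a leader free to move in all directions, it is necessary up to its boundary case. When the leader's velocity set is a cube, the graph may switch at a bounded rate. The controller uses noise-free measurements, and its switching rate grows without bound.
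\end{abstract}

\end{frontmatter}

\section{Introduction}
A team of vehicles that follows a leader depends on the actuators of every member, because each vehicle is also a reference for its neighbors. A damaged actuator need not act as a weaker copy of a healthy one. It may saturate, push in a wrong direction, stall under large commands, or leave only the steering available. Two questions arise. Which faults still permit tracking? And is anything lost when the followers do not know the fault and see only their neighbors?

Adaptive fault-tolerant control (FTC) has mainly treated faults that a large enough input can overcome. \cite{K15} obtain asymptotic leader-follower consensus under process faults and partial loss of actuator effectiveness. Their Theorem~2 requires an undirected follower graph, unconstrained inputs, known bounds on the uncertainty and on the leader's velocity, and a known global envelope for the error of a function approximator. \cite{K20} extend the approach to high-order agents and asymmetric weights. Directed graphs are treated by \cite{W16} and, with unknown bounds on the leaders' motion, by \cite{N26}, where the corrupted input gain must remain uniformly positive definite. For a single plant, funnel control admits unknown control directions and input nonlinearities under a high-gain property (\cite{BIR21}), which excludes bounded actuators. Its input-constrained version (\cite{B22}) assumes a known saturation and widens the error bound while that saturation is active. The probing method of \cite{O17} and the dither method of \cite{WTP26} address single control-affine plants. These works give sufficient conditions for particular fault structures. We are not aware of a distributed scheme that works under the same condition as a controller that knows the fault.

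This paper gives such a scheme for first-order agents with noise-free measurements. Let $K$ be the set of leader velocities, $D_i$ the set of disturbances of agent $i$, and $F_i(x,U_i,\theta)$ the set of velocities that it can produce at state $x$ under fault $\theta$. The condition is
\[
K-D_i\subset \intr\conv F_i(x,U_i,\theta).
\]
Theorem~\ref{th:main} shows that it suffices for exponential consensus with bounded inputs on any fixed leader-rooted digraph. Here faults recur at a bounded rate, $K$ is compact and convex with $0\in K$, and the leader is bounded unless the maps $F_i$ are state independent. The controller knows none of $F_i$, $K$, $D_i$, and no controller variables are exchanged. It needs no tuning if the condition holds at all states, and one small parameter otherwise. Theorem~\ref{th:nec} gives the converse, exactly for state-independent maps and up to the boundary case for state-dependent maps with bounded inputs. Theorem~\ref{th:sw} allows switching graphs when $K$ is a cube. For bounded leaders, the whole fault class of \cite{K15} is a special case. Unlike several of the works above, we do not treat higher-order agents.

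Some ingredients are classical. Steering a plant toward an auxiliary model is the extremal shift of \cite{KS88}. Its combination with short test inputs, for known dynamics and unknown disturbances, appears in \cite{S14}, following Kryazhimskii. Discarding candidates that fail a test is the principle of \cite{FB86} and \cite{ST97}. Slowing a reference to respect constraints is the idea of reference governors (\cite{G17}), and the Lyapunov function in Lemma~\ref{le:conv} is modeled on the workload functions of fluid queueing networks (\cite{DW96}). The contribution here is a test that never underestimates the speed that is needed, together with a network argument that tolerates every overestimate. As a result, no fixed fraction of the control authority is spent on learning or on coordination.

\section{Graph Theory Notation}
The leader is node $0$ and the followers are nodes $1,\dots,M$. The weight $w_{ij}\ge0$ is positive exactly when follower $i$ senses node $j\neq i$. Each follower scales its own weights so that $\sum_{j=0}^M w_{ij}=1$. The graph is \emph{rooted} if a directed path leads from the leader to every follower. In that case the substochastic matrix $W=[w_{ij}]_{i,j=1}^M$ has spectral radius less than one, so $Q=(I-W)^{-1}=\sum_{k\ge0}W^k$ is entrywise nonnegative. Put $q=Q\mathbf 1$ and $\bar q=\max_i q_i$. Then
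\begin{equation}\label{eq:Q}
q_i=1+\sum_{j\ge1}w_{ij}q_j,\qquad \sum_{j\ge1}Q_{ij}w_{j0}=1 .
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $K-D=\{v-\eta:v\in K,\eta\in D\}$, and $H_S(\nu)=\sup_{v\in S}\nu^Tv$. By the supporting hyperplane theorem, a compact set $S$ lies in $\intr\conv A$ if and only if $H_A(\nu)>H_S(\nu)$ for all unit vectors $\nu$. The gauge of a compact convex set $C$ with $0\in\intr C$ is $\gamma(v)=\inf\{\lambda>0:v\in\lambda C\}$. It is subadditive, positively homogeneous and Lipschitz.

\begin{lemma}\label{le:max}
Let $y_1,\dots,y_M$ and $g$ be locally absolutely continuous scalar functions, $\psi_i=y_i-gq_i$ and $\Psi=\max_i\psi_i$. For almost every $t$, each maximizing index $i$ satisfies $\dot\Psi=\dot\psi_i$. If $\Psi\ge0$, each maximizing index also satisfies
\[
y_i-\sum_{j\ge1}w_{ij}y_j\ge g .
\]
\end{lemma}
\begin{pf}
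The nonnegative function $\Psi-\psi_i$ has zero derivative wherever it vanishes and is differentiable. By (\ref{eq:Q}), the difference of the two sides of the inequality is $\psi_i-\sum_{j\ge1}w_{ij}\psi_j\ge w_{i0}\Psi\ge0$. \qed
\end{pf}

\section{Problem Formulation}
The followers obey
\begin{equation}\label{eq:sys}
\dot x_i=F_i\big(x_i,u_i,\theta_i(t)\big)+\eta_i(t),\qquad x_i\in\R^n .
\end{equation}
The input $u_i$ lies in a nonempty closed subset $U_i$ of a Euclidean space of any dimension. This set may be finite or unbounded. The fault parameter $\theta_i$ lies in a compact metric space $\Theta_i$, which includes the healthy mode, and $F_i$ is continuous. The disturbance $\eta_i$ is measurable, with values in a nonempty compact set $D_i$. Only its values along the solution matter, so bounded state-dependent terms can be included in it. The leader's state $x_0$ is locally absolutely continuous with $\dot x_0\in K$ almost everywhere, where $K$ is compact and convex and $0\in K$.

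Follower $i$ measures $x_i$ and the single relative signal
\begin{equation}\label{eq:s}
s_i=\sum_{j=0}^M w_{ij}(x_j-x_i).
\end{equation}
About its own dynamics it knows only a sequence $u_i^1,u_i^2,\dots$ that is dense in $U_i$, with repetitions allowed.

\noindent{\bf Remark 1}: The model of \cite{K15} has $U_i=\R^n$, $\Theta_i=\{0,1\}$ and $F_i=\phi_i(x)+u+\theta f_i(x,u)$, with one step in $\theta_i(t)$. In their FTC design, $f_i$ either depends on $x$ alone or is a partial loss of effectiveness. In both cases $F_i(x,U_i,\theta)=\R^n$. Their Theorem~2 asserts bounded states together with consensus, and thus concerns a bounded leader.

\begin{assumption}\label{as:fault}
For every $\ell>0$ there is an integer $J$ such that, for each $i$, every time interval of length one can be divided into at most $J$ subintervals, on the interior of each of which the values of $\theta_i$ have diameter at most $\ell$.
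\end{assumption}

\begin{assumption}\label{as:graph}
The graph is fixed and rooted.
\end{assumption}

\begin{assumption}\label{as:auth}
There are a closed convex set $\X$, containing the initial states and the leader's path, and $R>0$ such that
\begin{equation}\label{eq:cond}
K-D_i\subset\intr\conv F_i(x,U_i,\theta)
\end{equation}
for all $i$, $x\in\X+R\B$ and $\theta\in\Theta_i$. Either $\X$ is bounded or no $F_i$ depends on $x$.
\end{assumption}

Assumption~\ref{as:fault} admits uniformly continuous (incipient) faults. It also admits infinitely many abrupt faults, if their number per unit time is bounded. All agents may be faulty at once. Assumption~\ref{as:auth} says that, in each direction, some input outruns the leader despite the disturbance. It does not say which input does so, or by how much.

The design has three objectives:
\begin{enumerate}
\item A baseline velocity command $v_i$ should produce consensus whenever it is fast enough, however unequal the speeds of the agents are.
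\item A diagnosis module should find, from local data, a set of commands that the agent can follow.
\item The controller module should choose the command in that set, and try further inputs only when needed.
\end{enumerate}
The followers share a clock and two design constants $\sigma>0$ and $\rho_0\in(0,1]$. We put
\[
\rho(t)=\rho_0e^{-\sigma t},\qquad h=2\sigma+1 .
\]
Constants implied by $O(\cdot)$ do not depend on $t$.

\section{Baseline Controller Design}
Each follower runs an estimator driven by its command:
\begin{equation}\label{eq:est}
\dot{\hat x}_i=v_i-\xi_i,\quad \hat x_i(0)=x_i(0),\quad \epsilon_i=\hat x_i-x_i .
\end{equation}
The command points along the relative signal:
\begin{equation}\label{eq:radial}
v_i=\lambda_i(t)s_i,\qquad 0\le\lambda_i(t)\le1/\rho(t).
\end{equation}
In this section the gains $\lambda_i$ are arbitrary measurable functions, and we suppose that the residual $\epsilon_i$ and the correction $\xi_i$ satisfy
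\begin{equation}\label{eq:tube}
|\epsilon_i(t)|\le\rho^2(t),\qquad |\xi_i(t)|\le2h\rho^2(t).
\end{equation}
Section~\ref{sec:diag} will enforce (\ref{eq:tube}). The first lemma needs no lower bound on the speeds. Put
\[
R_0=(1+2\bar q)(4+1/\sigma).
\]

\begin{lemma}\label{le:conf}
Suppose that on $[t_0,t_1)$ the graph is fixed and rooted and (\ref{eq:radial}), (\ref{eq:tube}) hold. Let a closed convex set $\Y$ contain all $x_i(t_0)$ and the leader's path on this interval. Then $\dist(x_i(t),\Y)\le R_0\rho^2(t_0)$ on $[t_0,t_1)$.
\end{lemma}
\begin{pf}
Let $\zeta_i(t)=x_i(t_0)+\int_{t_0}^tv_i$. Since $x_i-\zeta_i=\epsilon_i(t_0)-\epsilon_i(t)-\int_{t_0}^t\xi_i$, we have
\[
|x_i-\zeta_i|\le\beta:=(4+1/\sigma)\rho^2(t_0).
\]
Moreover $\dot\zeta_i=\lambda_i(z_i-\zeta_i)$, where $z_i=\sum_{j\ge0}w_{ij}x_j+\zeta_i-x_i$. Apply Lemma~\ref{le:max} with $y_i=\dist(\zeta_i,\Y)$ and $g=2\beta$. If $\Psi>0$ and $i$ is maximizing, convexity of the distance gives
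\[
\dist(z_i,\Y)\le\sum_{j\ge1}w_{ij}y_j+2\beta\le y_i .
\]
So $\zeta_i$ moves toward a point that is no farther from $\Y$, and $\dot y_i\le0$, again by convexity. Hence $\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$. As $\Psi(t_0)\le0$, we get $y_i\le2\beta q_i$, and the claim follows. \qed
\end{pf}

\begin{lemma}\label{le:conv}
Let Assumption~\ref{as:graph}, (\ref{eq:radial}) and (\ref{eq:tube}) hold on $[0,\infty)$. Let $C$ be a compact convex set with $K\subset\intr C$ and gauge $\gamma$. Suppose that, for some $\Lambda_0>0$, all large $t$ and all $i$,
\begin{equation}\label{eq:fast}
\gamma(s_i)\ge\Lambda_0\rho\quad\Longrightarrow\quad\gamma(v_i)\ge1 .
\end{equation}
Then $|x_i-x_0|=O(\rho)$ for all $i$.
\end{lemma}
\begin{pf}
Let $L$ be a Lipschitz constant of $\gamma$, and choose $\alpha>0$ with $\gamma\le1-2\alpha$ on $K$. Put $\hat x_0=x_0$ and
\[
\hat s_i=\sum_{j\ge0}w_{ij}(\hat x_j-\hat x_i),\qquad a_i=\gamma(\hat s_i).
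\]
Since $|\hat s_i-s_i|\le2\rho^2$ and $\lambda_i\le1/\rho$, we have $\dot{\hat x}_i=\lambda_i\hat s_i+O(\rho)$. Therefore
\[
\dot{\hat s}_i=-\lambda_i\hat s_i+\sum_{j\ge1}w_{ij}\lambda_j\hat s_j+w_{i0}\dot x_0+O(\rho).
\]
For small $\tau>0$, $\gamma(\hat s_i-\tau\lambda_i\hat s_i)=(1-\tau\lambda_i)a_i$. Applying subadditivity to $\gamma(\hat s_i+\tau\dot{\hat s}_i)$ and letting $\tau\to0$ gives, almost everywhere,
\[
\dot a_i\le-\lambda_ia_i+\sum_{j\ge1}w_{ij}\lambda_ja_j+w_{i0}(1-2\alpha)+O(\rho).
\]
Set $y=Qa$. Multiplying by the nonnegative matrix $Q$ and using (\ref{eq:Q}) eliminates the neighbors' speeds:
\begin{equation}\label{eq:work}
\dot y_i\le-\lambda_ia_i+1-2\alpha+O(\rho).
\end{equation}

Apply Lemma~\ref{le:max} with $g=\Lambda\rho$, where $\Lambda=\Lambda_0+2L$. If $\Psi>0$ and $i$ is maximizing, then $a_i=y_i-\sum_{j\ge1}w_{ij}y_j\ge\Lambda\rho$, and so $\gamma(s_i)\ge\Lambda_0\rho$. For large $t$, (\ref{eq:fast}) then yields
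\[
\lambda_ia_i\ge\gamma(v_i)-2L\rho\ge1-2L\rho .
\]
By (\ref{eq:work}) and $\dot g=O(\rho)$, we get $\dot\Psi\le-\alpha$ for almost all large $t$ with $\Psi(t)>0$. Thus $\Psi\le0$ from some time on, that is, $y_i\le\Lambda q_i\rho$.

Finally, $x_0-\hat x_i=\sum_jQ_{ij}\hat s_j$, so $\gamma(x_0-\hat x_i)\le y_i$. As $C$ is bounded, this and (\ref{eq:tube}) prove the claim. \qed
\end{pf}

\noindent{\bf Remark 2}: The set $C$ is used only in the analysis, and it may be arbitrarily close to $K$. By (\ref{eq:work}), a follower has to be faster than the leader but not faster than its neighbors. An agent that overestimates its own speed for a while therefore does not disturb the argument.

\section{Distributed Fault Diagnosis}\label{sec:diag}
The diagnosis module does not identify $F_i$. It tests statements of the form ``input $u$ moves the agent in direction $\nu$ at speed at least $c$'', beginning with the most optimistic one. We omit the agent index.

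\subsection{Local Tests and Decision Scheme}
Each agent works in successive \emph{rounds}, independently of the others. It keeps an integer \emph{level} $m$, initially $2$. In a round that starts at time $T$ with level $m$, it sets
\begin{equation}\label{eq:par}
\Delta=\frac{\rho^4(T)}{40hm^2},\qquad \delta=\frac{\Delta^2}{m^4},\qquad \xi=h\epsilon(T),
\end{equation}
and $\nu=\epsilon(T)/|\epsilon(T)|$. If $\epsilon(T)=0$, then $\nu$ is a fixed unit vector.

The round has a list of $m^4$ \emph{candidates} $(u,c)$. The speed $c$ takes the $m^2$ values
\[
m,\ m-\tfrac1m,\ \dots,\ \tfrac2m,\ \tfrac1m
\]
in this order. For each value of $c$, the input $u$ runs $m$ times through $u^1,\dots,u^m$. The candidates are tried in turn. During the trial of $(u,c)$, begun at time $\tau$, the input $u$ is applied and the agent monitors
\begin{align}
r_1(t)&=\delta+\nu^T\big(x(t)-x(\tau)\big)-c\,(t-\tau),\label{eq:r1}\\
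r_2(t)&=\delta+m(t-\tau)-|x(t)-x(\tau)| .\label{eq:r2}
\end{align}
Meanwhile the command $v$ is kept in the set
\begin{equation}\label{eq:V}
\V=\{v\in\R^n:\ |v|\le m,\ \nu^Tv\le c\}.
\end{equation}

\noindent\textit{Decision scheme:} A candidate is rejected as soon as $r_1$ or $r_2$ reaches zero, and the next trial starts at once. The round ends at $T+\Delta$ or when its last candidate is rejected, whichever comes first. If the last candidate is rejected, the round is called \emph{exhausted}. At the end of a round, $m$ increases by one if the round was exhausted or if $|s(t)|>m\rho(t)$ at some time in it. Otherwise $m$ is unchanged.

A \emph{solution} is a Carath\'eodory solution on an interval $[0,t^*)$ with finitely many trials on each compact subinterval. Every trial starts with $r_1=r_2=\delta>0$, so solutions exist locally. We do not assume uniqueness.

\subsection{Residual Bound and Certified Velocities}
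The next lemma is a property of the tests alone and needs no assumption on the faults.

\begin{lemma}\label{le:tube}
Along every solution with $v\in\V$, the bounds (\ref{eq:tube}) hold. Within each round, $|x(t)-x(T)|\le1/m$.
\end{lemma}
\begin{pf}
Let $Y=|\epsilon|^2/\rho^4$. We show by induction that $Y(T)\le1-1/m$ at the start of each round. This holds at $T=0$.

Consider a time $t=T+d$ in a round, and put
\[
\chi=\int_T^tv-\big(x(t)-x(T)\big).
\]
There are at most $m^4$ trials, and $r_1,r_2\ge0$ in each. Summing over the trials and using $m^4\delta=\Delta^2$ gives $|x(t)-x(T)|\le m\Delta+\Delta^2\le1/m$. With (\ref{eq:V}), it also gives
\[
\nu^T\chi\le\Delta^2,\qquad|\chi|\le2md+\Delta^2\le3m\Delta .
\]
By (\ref{eq:est}), $\epsilon(t)=(1-hd)\epsilon(T)+\chi$. Since $h\Delta\le1/160$ and $\epsilon(T)=|\epsilon(T)|\nu$ with $|\epsilon(T)|\le1$,
\[
|\epsilon(t)|^2\le e^{-2hd}|\epsilon(T)|^2+10m^2\Delta^2 .
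\]
Divide by $\rho^4(t)=\rho^4(T)e^{-4\sigma d}$. Using $e^{4\sigma\Delta}\le2$ and (\ref{eq:par}),
\[
Y(t)\le e^{-2d}Y(T)+\Delta/2 .
\]
As $\Delta/2\le1/(m(m+1))$, we have $Y\le1-1/(m+1)$ throughout the round. This proves the bound on $\epsilon$, and it proves the induction step if the round is exhausted. Otherwise the round lasts $\Delta$, and
\[
Y(T+\Delta)\le(1-\Delta)(1-1/m)+\Delta/2\le1-1/m ,
\]
because $m\ge2$. Finally, $|\xi|\le h\rho^2(T)\le2h\rho^2(t)$. \qed
\end{pf}

At high levels, the set $\V$ always contains a fixed neighborhood of $K$. This remains true while wrong inputs are being tried and when a fault occurs during the round.

\begin{lemma}\label{le:cert}
Under Assumptions~\ref{as:fault} and~\ref{as:auth} there are $\mu>0$ and an integer $m^*$ with the following property. A round of any agent with level $m\ge m^*$ and $x(T)\in\X+R\B$ is not exhausted, and throughout that round
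\[
C:=K+\mu\B\subset\V .
\]
\end{lemma}
\begin{pf}
For unit vectors $\nu$, define the continuous functions
\[
G_k(x,\theta,\nu)=\nu^TF(x,u^k,\theta)+\min_{\eta\in D}\nu^T\eta-H_K(\nu).
\]
By (\ref{eq:cond}) and density of the $u^k$, some $G_k$ is positive at each $(x,\theta,\nu)$ with $x\in\X+R\B$. These triples form a compact set, after $x$ is dropped if $F$ does not depend on it. So there are $k_0$ and $\mu>0$ with $\max_{k\le k_0}G_k\ge3\mu$ on this set. By uniform continuity there is $\ell\in(0,1]$ such that each $G_k$, $k\le k_0$, changes by at most $\mu$ when $x$ and $\theta$ each move by at most $\ell$ from a point of the set. Let $B$ bound $|F(x,u^k,\theta)+\eta|$ for $k\le k_0$, $x\in\X+(R+1)\B$, $\theta\in\Theta$ and $\eta\in D$. We take these constants common to all agents. Let $J$ correspond to $\ell$ in Assumption~\ref{as:fault}, and choose
\[
m^*\ge\max\Big\{2,\ k_0,\ B,\ J,\ \frac1\mu,\ \frac1\ell,\ \max_{v\in C}|v|\Big\}.
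\]

Consider a round as in the statement, and put $c^*=\lceil mH_C(\nu)\rceil/m$. Since $0<H_C(\nu)\le m$, this is a speed on the list, and
\[
H_C(\nu)\le c^*\le H_K(\nu)+2\mu .
\]
Divide $[T,T+\Delta]$ into at most $J$ pieces as in Assumption~\ref{as:fault}, and fix a piece with endpoints $t'<t''$. Take a value $\theta'$ of the fault parameter inside it, and $k\le k_0$ with $G_k(x(T),\theta',\nu)\ge3\mu$. The state stays within $1/m\le\ell$ of $x(T)$. Hence, whenever $u^k$ is applied in this piece,
\[
\nu^T\dot x\ge H_K(\nu)+2\mu\ge c^*,\qquad|\dot x|\le m
\]
almost everywhere. In a trial of $(u^k,c^*)$, both $r_1$ and $r_2$ are therefore nondecreasing within the piece. Such a candidate cannot be rejected at a time in $(t',t'']$.

Any $m$ consecutive candidates of speed $c^*$ include $(u^k,c^*)$. So at most $m-1$ candidates of that speed are rejected in each piece, and at most $J(m-1)<m^2$ in the round. The list has $m^2$ of them. Thus the round is not exhausted, and $c\ge c^*\ge H_C(\nu)$ throughout. Together with $C\subset m\B$, this gives $C\subset\V$. \qed
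\end{pf}

\section{Fault-Tolerant Controller Module}
We now close the loop, first on a fixed graph. We then show that the fault class cannot be enlarged, apart from a boundary case, and finally consider switching graphs.

\subsection{Accommodation on a Fixed Graph}
The input $u_i$ is that of the current candidate. The command is the largest multiple of $s_i$ allowed by (\ref{eq:radial}) and (\ref{eq:V}):
\begin{equation}\label{eq:law}
v_i=\frac{s_i}{\max\big\{\rho,\ |s_i|/m_i,\ \nu_i^Ts_i/c_i\big\}} .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:fault}--\ref{as:auth} hold, and let $R_0\rho_0^2\le R$. Under the estimator (\ref{eq:est}), the decision scheme of Section~\ref{sec:diag} and the command (\ref{eq:law}), every maximal solution is defined on $[0,\infty)$ and has these properties:
\begin{enumerate}
\item The states stay in $\X+R\B$ and the levels are eventually constant. Each input takes finitely many values and switches finitely often in any bounded interval.
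\item There is a constant $\Gamma$, depending on the solution, such that $|x_i(t)-x_0(t)|\le\Gamma e^{-\sigma t}$ for all $i$ and $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{pf}
Let $[0,t^*)$ be the interval of a maximal solution. The command satisfies (\ref{eq:radial}) and lies in $\V$. By Lemmas~\ref{le:tube} and~\ref{le:conf}, the states stay in $\X+R\B$. By Lemma~\ref{le:cert}, exhaustion occurs only at levels below $m^*$, so each agent has fewer than $m^*$ exhausted rounds.

Suppose that $t^*<\infty$. Apply Lemma~\ref{le:conf} to the convex hull of the initial states and $x_0([0,t^*])$. It shows that the states, and hence the ratios $|s_i|/\rho$, are bounded on $[0,t^*)$. By the update rule, the levels are bounded. The rounds that are not exhausted then have lengths bounded away from zero, so there are finitely many rounds and trials in all. The derivatives of $x_i$ and $\hat x_i$ are bounded, so the solution has a limit at $t^*$ and can be continued. This contradicts maximality. Hence $t^*=\infty$.

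We next verify (\ref{eq:fast}) for the set $C$ of Lemma~\ref{le:cert}, with $\Lambda_0=Lm^*+1$, where $L$ is a Lipschitz constant of its gauge $\gamma$.

If the level of agent $i$ reaches $m^*$, then $C\subset\V$ from that time on. For $s_i\ne0$ we have $s_i/\gamma(s_i)\in C$, and so
\[
\max\big\{|s_i|/m_i,\ \nu_i^Ts_i/c_i\big\}\le\gamma(s_i).
\]
When $\gamma(s_i)\ge\rho$, the denominator in (\ref{eq:law}) is thus at most $\gamma(s_i)$, and $\gamma(v_i)\ge1$.

If the level of agent $i$ never reaches $m^*$, it is eventually constant. By the update rule, $|s_i|\le m^*\rho$ for all large $t$. Then $\gamma(s_i)<\Lambda_0\rho$, and (\ref{eq:fast}) holds vacuously.

Lemma~\ref{le:conv} now gives the second assertion. It follows that $|s_i|/\rho$ is bounded on $[0,\infty)$, and so the levels are bounded. If $\bar m$ is the final level of agent $i$, that agent uses only the inputs $u_i^1,\dots,u_i^{\bar m}$. \qed
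\end{pf}

\noindent{\bf Remark 3}: If (\ref{eq:cond}) holds at all states, then $R$ is arbitrary, and every choice of $\sigma$ and $\rho_0$ works on every rooted graph. If $\X$ is bounded and (\ref{eq:cond}) is known only on $\X$, the first paragraph of the proof of Lemma~\ref{le:cert}, with $R=0$, shows that it also holds on $\X+\ell\B$. The theorem then applies for all small $\rho_0$. A free choice of $\sigma$ is compatible with saturated actuators because $\Gamma$ absorbs the time needed to reach the leader.

\subsection{Faults That Cannot Be Accommodated}
The next result concerns arbitrary measurable inputs. They may be chosen with knowledge of all models and of the whole future.

\begin{theorem}\label{th:nec}
Fix a follower $i$ and a permanent fault $\theta_i(t)\equiv\theta$.
\begin{enumerate}
\item Suppose that $F_i$ does not depend on $x$ and that (\ref{eq:cond}) fails. Then, for every $x_i(0)$, there are a leader with constant velocity in $K$ and a constant disturbance in $D_i$ such that $|x_i(t)-x_0(t)|\ge1$ for all $t$, whatever the input.
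\item Suppose that $0\in\intr K$ and that, at some $x^*\in\intr\X$,
\[
K-D_i\not\subset\overline{\conv}\,F_i(x^*,U_i,\theta).
\]
Then there are a leader path in $\X$ with velocities in $K$ and a constant disturbance in $D_i$ such that no bounded input achieves $x_i-x_0\to0$, from any initial state.
\end{enumerate}
\end{theorem}
\begin{pf}
In the first case there are $v\in K$, $\eta\in D_i$ and a unit vector $\nu$ such that $\nu^T(F_i+\eta)\le\nu^Tv$ for all inputs. Take $\eta_i\equiv\eta$ and $x_0(t)=x_i(0)+\nu+tv$. Then $\nu^T(x_0-x_i)$ starts at $1$ and never decreases.

In the second case, strict separation gives $v\in K$, $\eta\in D_i$, a unit vector $\nu$ and $a>0$ such that
\[
\nu^T\big(F_i(x^*,u,\theta)+\eta\big)\le\nu^Tv-2a\qquad(u\in U_i).
\]
Take $\eta_i\equiv\eta$, and choose $\varepsilon>0$ with $-\varepsilon v\in K$. Let the leader make successive excursions from $x^*$, going out with velocity $v$ and returning with velocity $-\varepsilon v$. Let each outward duration $\tau_0/k$, $k=1,2,\dots$, occur infinitely often, where $\tau_0$ is small enough for the path to stay in $\X$.

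A bounded input takes values in a compact subset of $U_i$. So there is $b>0$ such that $\nu^T\dot x_i\le\nu^Tv-a$ almost everywhere on $\{|x_i-x^*|\le b\}$. Fix one of the durations, $\tau$, with $\tau|v|\le b/2$. If $x_i-x_0\to0$, then $|x_i-x^*|\le b$ on all late outward legs of duration $\tau$. On each of these legs, $\nu^T(x_0-x_i)$ increases by at least $a\tau$, which contradicts convergence. \qed
\end{pf}

\begin{corollary}\label{co:iff}
Let no $F_i$ depend on $x$, and let Assumption~\ref{as:graph} hold. The following are equivalent, where the last two statements range over all initial states, leaders with $\dot x_0\in K$, disturbances in $D_i$ and fault profiles satisfying Assumption~\ref{as:fault}.
\begin{enumerate}
\item Condition (\ref{eq:cond}) holds for all $i$ and $\theta\in\Theta_i$.
\item Some inputs, not necessarily causal or distributed, achieve $x_i-x_0\to0$ for all $i$.
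\item The controller of Theorem~\ref{th:main} achieves exponential consensus with bounded inputs.
\end{enumerate}
\end{corollary}
\begin{pf}
Theorem~\ref{th:main} with $\X=\R^n$ shows that the first statement implies the third. The third implies the second, and the second implies the first by Theorem~\ref{th:nec}. \qed
\end{pf}

\subsection{Accommodation on Switching Graphs}
\cite{K15} bound each component of the leader's velocity separately. If the ratios of these bounds are known, a change of scale gives $K=[-\kappa,\kappa]^n$, where $\kappa$ may remain unknown. For such leaders the graph may vary. Replace (\ref{eq:law}) by
\begin{equation}\label{eq:law2}
v_{ip}={\rm sat}_{\bar v_i}\Big(\frac{s_{ip}}{\rho}\Big),\quad
\bar v_i=\min\Big\{\frac{m_i}{\sqrt n},\frac{c_i}{\|\nu_i\|_1}\Big\},
\end{equation}
for $p=1,\dots,n$, where ${\rm sat}_{\bar v}$ is the projection onto $[-\bar v,\bar v]$.

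\begin{theorem}\label{th:sw}
Let Assumptions~\ref{as:fault} and~\ref{as:auth} hold, with $K=[-\kappa,\kappa]^n$ and with $\X$ a product of closed intervals. Let the graph belong to a finite family of rooted weighted graphs and be constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and the number of $t_k$ in any unit interval is uniformly bounded. Define $\bar q$ and $R_0$ by maximizing over the family, and suppose that $\sqrt n\,R_0\sum_k\rho^2(t_k)\le R$. Then the conclusions of Theorem~\ref{th:main} hold under the command (\ref{eq:law2}).
\end{theorem}
The sum is finite and proportional to $\rho_0^2$, so the last hypothesis holds for small $\rho_0$. It is void if (\ref{eq:cond}) holds at all states.
\begin{pf}
The command lies in $\V$, so Lemmas~\ref{le:tube} and~\ref{le:cert} apply. Each coordinate satisfies (\ref{eq:radial}) with its own gain. Apply Lemma~\ref{le:conf} to each coordinate on the successive intervals $[t_k,t_{k+1})$, enlarging $\Y$ each time by the previous bound. This keeps the states in $\X+R\B$ and bounded on bounded intervals. Global existence follows as in Theorem~\ref{th:main}.

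The set $C$ contains the cube of half-width $\kappa+2\alpha$, where $2\alpha=\mu/\sqrt n$. So $C\subset\V$ implies $\bar v_i\ge\kappa+2\alpha$, and we also have $m^*\ge\kappa+2\alpha$. The two cases in the proof of Theorem~\ref{th:main} show that, for all large $t$ and all $i,p$,
\[
\pm s_{ip}>m^*\rho\quad\Longrightarrow\quad\pm v_{ip}\ge\kappa+2\alpha .
\]
Fix $p$ and a sign. Apply Lemma~\ref{le:max} for the current graph, with $y_i=\pm(x_{0p}-\hat x_{ip})$, $g=\Lambda\rho$ and $\Lambda=m^*+3$. If $\Psi>0$ and $i$ is maximizing, then $\pm\hat s_{ip}\ge\Lambda\rho$, hence $\pm s_{ip}>m^*\rho$. Between switches we therefore have $\dot\Psi\le-2\alpha+O(\rho)\le-\alpha$ for almost all large $t$ with $\Psi(t)>0$.

At $t_k$, the function $\Psi$ increases by at most $\Lambda\bar q\rho(t_k)$. Its upward jumps in $[t,\infty)$ thus total at most $\Lambda'\rho(t)$, for a constant $\Lambda'$. In particular, $\Psi\le0$ at arbitrarily late times. Take such a time $t'$, after which the preceding estimates hold and for which $\Lambda'\rho(t')<\alpha$. If $t>t'$ and $\Psi(t)>0$, let $t''=\sup\{\tau\le t:\Psi(\tau)\le0\}$. Then
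\[
0<\Psi(t)\le\Lambda'\rho(t'')-\alpha(t-t'').
\]
This forces $t-t''<1$, and so $\Psi(t)\le\Lambda'e^{\sigma}\rho(t)$. Using both signs and all $p$, we obtain $|x_i-x_0|=O(\rho)$. The levels are then bounded as before. \qed
\end{pf}

\section{Illustrative Examples}
The following thresholds are computed from (\ref{eq:cond}). No numerical simulation is reported.

\emph{Unconstrained inputs.} Let $U_i=\R^n$ and $F_i=f_i(x,\theta)+B_i(x,\theta)u$, with $f_i$ and $B_i$ continuous and unknown and $B_i$ nonsingular. Then (\ref{eq:cond}) holds everywhere, for all $K$ and $D_i$. Theorems~\ref{th:main} and~\ref{th:sw} apply to every bounded leader of bounded speed, with any $\sigma$ and $\rho_0$. This covers the faults of Remark~1, together with recurring reversals and exchanges of input channels. No approximator or growth bound is needed.

\emph{A stuck throttle.} The vehicles simulated by \cite{K15} are commanded through speed and heading. Suppose that the speed is stuck at $V$ and the heading has an unknown offset:
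\[
F_i=V[\cos(u+\theta),\ \sin(u+\theta)]^T,\quad U_i=[-\omega,\omega].
\]
Such a vehicle has one input and cannot stop. For $\omega=\pi$, the convex hull of its velocities is $V\B$. With the leader speed and disturbance bound of that simulation, $K=\B$ and $D_i=[-0.6,0.6]^2$. Corollary~\ref{co:iff} shows that all such leaders can be tracked exactly when $V>1+0.6\sqrt2$. If the steering is also restricted, with $\pi/2<\omega<\pi$, the hull is a disc cut by a chord at distance $V|\cos\omega|$ from its center. For $K=\kappa\B$ and $D_i=\bar\eta\B$, the exact condition is then $V|\cos\omega|>\kappa+\bar\eta$.

\emph{A stalling actuator.} Let $n=1$, $U_i=\R$, $K=[-\kappa,\kappa]$, $D_i=[-\bar\eta,\bar\eta]$ and $F_i=\theta ue^{-u^2}$, with $0<\theta_{\min}\le|\theta|\le1$. The sign is unknown and large inputs have almost no effect. Tracking is possible exactly when $\theta_{\min}>\sqrt{2e}\,(\kappa+\bar\eta)$.

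\emph{An unstable drift.} With the same $K$ and $D_i$ and $\kappa>0$, let $F_i=x+\theta u$, $U_i=[-1,1]$, $\theta\in\{-1,1\}$ and $\X=[-a,a]$, $a>0$. If $a<1-\kappa-\bar\eta$, Theorem~\ref{th:main} applies for small $\rho_0$. If $a>1-\kappa-\bar\eta$, Theorem~\ref{th:nec} gives a leader in $\X$ that no input can track.

\section{Conclusion}
For first-order followers on a rooted graph, fault tolerance is governed by the convex hull of the velocities that remain available. When the dynamics do not depend on the state, a distributed controller without a model succeeds under exactly the same condition as a fully informed one. For state-dependent dynamics and bounded leaders, the gap left by Theorems~\ref{th:main} and~\ref{th:nec} is the case in which the closed hull contains $K-D_i$ without margin.

The result concerns what is achievable, and the controller is not ready for implementation. The rounds and tolerances in (\ref{eq:par}) shrink exponentially, so exact measurements and an unbounded switching rate are required. If (\ref{eq:cond}) fails, trials may accumulate in finite time. Measurement noise, higher-order agents, and switching graphs with a general set $K$ are left open.

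\begin{thebibliography}{99}

\bibitem[Berger(2022)]{B22}
T. Berger. Input-constrained funnel control of nonlinear systems. arXiv:2202.05494, 2022.

\bibitem[Berger et~al.(2021)]{BIR21}
T. Berger, A. Ilchmann, and E.P. Ryan. Funnel control of nonlinear systems. \emph{Mathematics of Control, Signals, and Systems}, 33:151--194, 2021.

\bibitem[Dai and Weiss(1996)]{DW96}
J.G. Dai and G. Weiss. Stability and instability of fluid models for reentrant lines. \emph{Mathematics of Operations Research}, 21:115--134, 1996.

\bibitem[Fu and Barmish(1986)]{FB86}
M. Fu and B.R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Transactions on Automatic Control}, 31:1097--1103, 1986.

\bibitem[Garone et~al.(2017)]{G17}
E. Garone, S. Di Cairano, and I. Kolmanovsky. Reference and command governors for systems with constraints: a survey on theory and applications. \emph{Automatica}, 75:306--328, 2017.

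\bibitem[Khalili et~al.(2015)]{K15}
M. Khalili, X. Zhang, M. Polycarpou, T. Parisini, and Y. Cao. Distributed adaptive fault-tolerant control of uncertain multi-agent systems. arXiv:1505.05537, 2015.

\bibitem[Khalili et~al.(2020)]{K20}
M. Khalili, X. Zhang, Y. Cao, M.M. Polycarpou, and T. Parisini. Distributed fault-tolerant control of multiagent systems: an adaptive learning approach. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 31:420--432, 2020.

\bibitem[Krasovskii and Subbotin(1988)]{KS88}
N.N. Krasovskii and A.I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem[Nematollahi et~al.(2026)]{N26}
M. Nematollahi, K. Khorasani, and N. Meskin. Resilient output containment under undisclosed leader dynamics and actuator attacks. arXiv:2606.27257, 2026.

\bibitem[Ornik et~al.(2017)]{O17}
M. Ornik, A. Israel, and U. Topcu. Control-oriented learning on the fly. arXiv:1709.04889, 2017.

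\bibitem[Safonov and Tsao(1997)]{ST97}
M.G. Safonov and T.-C. Tsao. The unfalsified control concept and learning. \emph{IEEE Transactions on Automatic Control}, 42:843--847, 1997.

\bibitem[Serkov(2014)]{S14}
D. Serkov. On non-improvability of full-memory strategies in problems of optimization of the guaranteed result. arXiv:1408.0919, 2014.

\bibitem[Wang et~al.(2016)]{W16}
Y. Wang, Y. Song, M. Krstic, and C. Wen. Fault-tolerant finite time consensus for multiple uncertain nonlinear mechanical systems under single-way directed communication interactions and actuation failures. \emph{Automatica}, 63:374--383, 2016.

\bibitem[Wang et~al.(2026)]{WTP26}
W. Wang, Y. Tan, and Y. Pu. Model-free output tracking of nonlinear systems via high-frequency dither. arXiv:2611.36968, 2026.

\end{thebibliography}

\end{document}
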